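# How Many Legendre Coefficients Can Replace a Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a random sample of size $N$ survives when only its first $M$ empirical Legendre coefficients, or equivalently its first $M$ moments, are kept as exact real numbers. Consider a Hölder ball of smoothness $\beta$ consisting of densities bounded away from zero on a cube of fixed dimension $k$. For all $M$ up to a small multiple of $N$, the Le Cam deficiency of the tensor product coefficients has exact order $\min\{1,\sqrt N M^{-\beta/k}\}$. When $\beta>k/2$, the coefficients are therefore asymptotically sufficient if and only if $M/N^{k/(2\beta)}\to\infty$. When $\beta\le k/2$, their number must be of order $N$. We also locate the point where the linear theory of moment fitting breaks down. For a positive continuous univariate density, the optimally weighted moment equations asymptotically capture all the Fisher information in the coefficients, uniformly over bounded scores, if and only if $M=o(N^{2/3})$.

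## 1 Introduction

A large data set is often reduced to a short list of sample averages before anyone knows which questions will be asked of it. Mäkinen and Holmström (2017) built a density estimation method on this principle. They collect the empirical Legendre coefficients in one parallel pass and then fit parametric models to the coefficients. A central promise of their method is that models can be selected and analyzed after the observations have been discarded. Their theory establishes consistency, and it leaves open what is lost with the observations.

There are two natural ways to make this question precise. The non-parametric one asks how many coefficients are needed before every statistical procedure based on the sample can be imitated from the coefficients. This is asymptotic sufficiency in the sense of Le Cam (1964). The parametric one asks whether matching the empirical coefficients to those of a model, with the best possible weights, uses all the information that the coefficients contain.

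One half of the first question is classical. A smooth density is close to a polynomial exponential family (Barron and Sheu, 1991), for which moments are sufficient. Similar approximations by histograms are used in the theory of asymptotic equivalence; see Nussbaum (1996), Carter (2002) and Ray and Schmidt-Hieber (2018). Lower bounds for the size of an approximately sufficient statistic were given by Hayashi and Tan (2018), who count bits in parametric models. Counting bits says nothing about exact real averages. Indeed, if $A_1,A_2,\ldots$ partition the sample space, the average of the single function $\sum_j(N+1)^{-j}1_{A_j}$ encodes the whole histogram. A lower bound for moments has to show that polynomials cannot do anything of this kind.

The second question also has a classical answer when the number of moments is fixed. The moments are then asymptotically normal, and the relevant information is the squared norm of the projection of the score onto the polynomials (Hansen, 1982; Jarrett, 1984; see Carron, 2014, for applications). General normal approximations, however, stop at about $M=\sqrt N$ (Portnoy, 1986). This range does not even contain the sufficiency threshold when $\beta<k$.

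We answer both questions without a normal approximation. The main tool is an inequality for the exact distribution of the coefficients, valid for all $M$ and $N$. It yields the sharp sufficiency threshold over Hölder balls of densities bounded away from zero. It also shows that, for positive continuous densities and bounded scores, the projection formula remains correct as long as $M=o(N^{2/3})$. In one dimension we prove that the formula fails from $N^{2/3}$ onward. Above this order, the stored coefficients predict the next coefficient with vanishing relative error, even when it is uncorrelated with all of them. To our knowledge the inequality, the lower bounds for the deficiency and the threshold $N^{2/3}$ are new.

Section 2 states the results and Section 3 illustrates them. Auxiliary facts about polynomials are collected in Appendix A, and the three theorems are proved in Appendices B, C and D.

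## 2 The results

### 2.1 An outline of the approach

Let $X_1,\ldots,X_N$ be independent with density $f$ on $[-1,1]^k$, where $k$ is fixed. For $m\ge1$, let $\mathcal P_m$ be the space of polynomials of degree at most $m$ in each variable. Its dimension is $M=(m+1)^k$. Let $\varphi(x)\in\mathbb R^M$ list the products of Legendre polynomials that span $\mathcal P_m$, and put

$$S=\sum_{i=1}^N\varphi(X_i).$$

Up to known factors, $S$ is the vector of empirical Legendre coefficients. Any other basis of $\mathcal P_m$, such as the monomials or an ultraspherical basis, gives an equivalent statistic.

Write $\|\cdot\|_f$ for the norm of $L^2(f)$. For $g\in L^2(f)$ with mean zero, define

$$G_g=\sum_{i=1}^Ng(X_i),\qquad I(g)=\mathbb E\big\{\mathbb E(G_g\mid S)^2\big\}.$$

In a regular parametric model with score $g$ at $f$, the sample has Fisher information $N\|g\|_f^2$, and $S$ has Fisher information $I(g)$.

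**Theorem 2.1.** *Let $a\le f\le1/a$ for some $a>0$, and let $0<\tau\le1$. Suppose that $g$ vanishes outside $[-\cos\tau,\cos\tau]^k$ and is orthogonal to $\mathcal P_m$ in $L^2(f)$. Then, for all $m$ and $N$,*

$$I(g)\le C\tau^{-k}M\|g\|_f^2,\tag{1}$$

*where $C$ depends only on $k$ and $a$.*

The sample size does not appear in (1). For an interior perturbation that leaves their expectations unchanged, $M$ coefficients are worth at most $O(M)$ observations, however many went into them.

In the proof, one half of the sample is displaced in the direction that corresponds to $g$. The other half is displaced so that $S$ stays exactly constant. The second displacement is cheap, because moving one observation can be compensated mainly by moving its neighbors. Compensation becomes expensive near the boundary, and this is the source of both the factor $\tau^{-k}$ and the threshold $N^{2/3}$.

### 2.2 The non-parametric model

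Let $\beta>0$ and $0<a<2^{-k}<R$. Let $\mathcal F$ consist of the densities $f\ge a$ on $[-1,1]^k$ whose Hölder norm of order $\beta$ is at most $R$. Denote the laws of the sample and of $S$ by $\mathbb P_f^N$ and $\mathbb P_f^S$. The deficiency of $S$ is

$$\delta_N(m)=\inf_{\mathsf K}\ \sup_{f\in\mathcal F}\ \mathrm{TV}(\mathsf K\mathbb P_f^S,\mathbb P_f^N),$$

where $\mathsf K$ ranges over all Markov kernels and $\mathrm{TV}\in[0,1]$ is the total variation distance. Thus $\delta_N(m)\to0$ means that a substitute sample, asymptotically indistinguishable from a real one, can be generated from $S$ without knowing $f$. In that case $S$ is called asymptotically sufficient.

**Theorem 2.2.** *There are constants $c,C>0$, depending only on $k,\beta,a,R$, with the following properties.*

*(a) For all $m$ and $N$, $\delta_N(m)\le C\min\{1,\sqrt N\,m^{-\beta}\}$. If $M\le cN$, then also*

$$\delta_N(m)\ge c\min\{1,\sqrt N\,m^{-\beta}\}.$$

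*(b) If $M=o(N)$ and $\sqrt N\,m^{-\beta}\to\infty$, then $\delta_N(m)\to1$.*

*(c) If $m+1\ge2\lceil N^{1/k}\rceil$, then $\delta_N(m)=0$.*

*In particular, for $\beta>k/2$, $S$ is asymptotically sufficient if and only if $M/N^{k/(2\beta)}\to\infty$. For $\beta\le k/2$, the number of coefficients required has exact order $N$.*

The upper bound in (a) and statement (c) follow from standard arguments. The contribution is that they cannot be improved in order.

### 2.3 The parametric model

Let $\Pi$ be the orthogonal projection of $L^2(f)$ onto $\mathcal P_m$. The optimally weighted linear estimating equation based on $S$ has information $N\|\Pi g\|_f^2$. Since $G_{\Pi g}$ is a function of $S$ and is uncorrelated with $G_{g-\Pi g}$,

$$I(g)=N\|\Pi g\|_f^2+I(g-\Pi g).\tag{2}$$

The last term is information that is present in the coefficients and is missed by every linear estimating equation. We measure it by

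$$\Delta_N(m)=\sup\Big\{\frac{I(g)}N-\|\Pi g\|_f^2\ :\ |g|\le1,\ \int gf=0\Big\}.$$

**Theorem 2.3.** *Let $f$ be continuous and strictly positive on $[-1,1]^k$, and let $1\le m=m(N)\le N$.*

*(a) If $M=o(N^{2/3})$, then $\Delta_N(m)\to0$.*

*(b) For $k=1$ the converse holds: $\Delta_N(m)\to0$ only if $M=o(N^{2/3})$.*

*(c) Let $k=1$ and $m\ge\sqrt N\log N$, and let $\hat d_{m+1}$ be the empirical Legendre coefficient of degree $m+1$. With $c,C>0$ depending only on $f$,*

$$\mathbb E\operatorname{Var}(\hat d_{m+1}\mid S)\le C\exp(-cm^3/N^2)\operatorname{Var}(\hat d_{m+1}).$$

## 3 Examples

### 3.1 Model selection without the data

Let $\beta>k/2$. Appendix C perturbs the uniform density by a weighted ultraspherical polynomial of amplitude $cm^{-\beta}$. Both densities belong to $\mathcal F$, and the sample distinguishes them with vanishing error once $N/m^{2\beta}\to\infty$. Yet by (11) the two laws of $S$ are within $Cm^{k/2-\beta}$ in total variation for every $N$. For large $m$, no amount of data makes it possible to choose reliably between these two models from the stored coefficients.

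### 3.2 The choice of the cut-off

Let $k=1$. The consistency theorem of Mäkinen and Holmström (2017) allows at most $R(N)=o(\sqrt N)$ terms. The coefficients, their estimated covariances and the selected cut-off are all functions of $S$ with $m=2R(N)$. For $\beta\le1$, Theorem 2.2 shows that the deficiency of all this output together tends to one.

For $\beta>1$, keeping every coefficient up to $R(N)$ is asymptotically sufficient if $R(N)/N^{1/(2\beta)}\to\infty$. Truncation at the usual order $N^{1/(2\beta+1)}$ for density estimation gives deficiency tending to one for every $\beta$. An archive intended for arbitrary later analyses must therefore keep many coefficients that are too noisy to be used in the density estimate.

### 3.3 A coefficient that was never computed

Let $f$ be uniform on $[-1,1]$ and $m=\lfloor N^{0.7}\rfloor$. Then $\hat d_{m+1}$ is uncorrelated with $S$, and a joint normal approximation would make the two independent. By Theorem 2.3(c), $S$ in fact predicts $\hat d_{m+1}$ with relative mean squared error at most $C\exp(-cN^{0.1})$.

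The reason is that $S$ locates the observations within distance $c(m/N)^2$ of an endpoint almost exactly. Their contribution can be subtracted, and polynomial approximation is then needed only on a shorter interval. The gain becomes visible when $m\cdot(m/N)^2$ is of order one.

## 4 Summary

In fixed dimension, and under the assumptions of Theorems 2.2 and 2.3, we have obtained the following conclusions.

- The number of Legendre coefficients needed to replace a sample from a Hölder ball has critical order $N^{\min\{1,k/(2\beta)\}}$.
- Optimal linear fitting asymptotically exhausts the information in $o(N^{2/3})$ coefficients, uniformly over bounded scores. In one dimension this range is exact.

The lower bounds for the deficiency also apply to rounded coefficients. The prediction result uses exact values, and we make no claim about its numerical stability. We have not determined the best multiple of $N$ when $\beta\le k/2$, or whether $N^{2/3}$ is the exact threshold for $k\ge2$.

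## A Polynomial inequalities

The degree of a trigonometric polynomial means its largest degree in any one variable, and $\|\cdot\|_\infty$ is the supremum norm. If $p$ has degree at most $D$, Bernstein's inequality bounds its partial derivatives of order $j$ by $D^j\|p\|_\infty$. For this and the classical inequalities of Jackson, Markov, Nikolskii and Chebyshev, see DeVore and Lorentz (1993).

On $B=[-b,b]^k$, the rescaled Legendre products $e_n$, $n\in\mathbb N^k$, normalized in $L^2(B,dx)$, satisfy

$$-\sum_l\partial_l\big((b^2-x_l^2)\partial_le_n\big)=\lambda_ne_n,\qquad\lambda_n=\sum_ln_l(n_l+1).\tag{3}$$

The first lemma is a case of the discrete Remez inequality of Yomdin (2011). We derive the form that we need.

**Lemma A.1.** *There is an integer $K=K(k)$ with the following property. Divide a cube $Q$ into $(Kd)^k$ equal closed cubic cells, and let the finite set $\mathcal X\subset Q$ meet at least half of them. Then every polynomial $P$ of total degree at most $d$ satisfies $\max_Q|P|\le(16k)^d\max_{\mathcal X}|P|$.*

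*Proof.* Assume that the cells have unit side and that $P$ is not constant. Put $t=\max_{\mathcal X}|P|$. A cell that meets $\mathcal X$ either lies in $\{|P|\le t\}$ or meets $\{P^2=t^2\}$.

By Wongkew (1993), the $\rho$-neighborhood of the zeros of a nonzero polynomial of degree $d'$ in a ball of radius $r$ has volume at most $C_k\sum_{j=1}^k(d'\rho)^jr^{k-j}$. Hence at most $CK^{k-1}d^k$ cells are of the second kind. For large $K$, the set $\{|P|\le t\}$ therefore fills at least a quarter of $Q$. Now apply the inequality $\max_Q|P|\le(4k|Q|/|E|)^d\sup_E|P|$ of Brudnyi and Ganzburg (1973), valid for measurable $E\subset Q$. □

The next lemma provides a weight that keeps maxima away from the boundary.

**Lemma A.2.** *Let $0<\tau\le1$, $\theta^*\in[\tau,\pi-\tau]^k$, $\gamma=\tau/(100k)$ and $\Omega=[\gamma,\pi-\gamma]^k$. There is a trigonometric polynomial $\zeta$ of degree at most $14m$, with $0\le\zeta\le1=\zeta(\theta^*)$, such that*

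$$\max_\Omega|\zeta q|\ge\tfrac12\|\zeta q\|_\infty$$

*for every trigonometric polynomial $q$ of degree at most $4m$ whose modulus is even in each variable.*

*Proof.* Fix a coordinate $l$. The integer $r=\lceil\pi/(4\min\{\theta_l^*,\pi-\theta_l^*\})\rceil$ is at most $2/\tau$, and $y_0=\cos r\theta_l^*$ satisfies $|y_0|\le2^{-1/2}<5/7$.

For $|\lambda|\le1$ the function $\nu(y)=(1-y^2)(1+\lambda y)^5$ is log-concave on $(-1,1)$. Its logarithmic derivative at $y_0$ equals $(\pm5-7y_0)/(1-y_0^2)$ when $\lambda=\pm1$. So for some $\lambda$ its maximum is attained at $y_0$. Put

$$\psi_l(s)=\frac{\nu(\cos rs)}{\nu(y_0)},\qquad J=\lfloor m\tau\rfloor,\qquad\zeta(\theta)=\prod_l\psi_l(\theta_l)^J.$$

The product $p=\zeta q$ has degree at most $18m$, and $|p|$ attains its maximum in $[0,\pi]^k$. We may assume $p\neq0$. If $J=0$, then $m\tau<1$, and moving a maximum point into $\Omega$ changes $p$ by at most $18mk\gamma\|p\|_\infty<\|p\|_\infty/2$.

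If $J\ge1$, then $p$ vanishes to order $2J$ on every face of $[0,\pi]^k$. At distance $s$ from a face, Taylor's formula gives $|p|\le(18ems/(2J))^{2J}\|p\|_\infty$. Since $2J\ge m\tau$, a maximum point has $s\ge\tau/(18e)>\gamma$. □

**Lemma A.3.** *For every $m\ge1$ there is a function $h$, supported in $[-\frac12,\frac12]^k$ and orthogonal to $\mathcal P_m$ in $L^2(dx)$, with $|h|\le1$, $\int h^2\ge c$ and Hölder norm of order $\beta$ at most $Cm^\beta$. The constants depend only on $k$ and $\beta$.*

*Proof.* Let $n=m+1$ and $\alpha=\lceil\beta\rceil+2$, and write $P_n^{(\alpha,\alpha)}$ for the Jacobi polynomial. Put

$$h_0(x)=\sqrt n\,(1-x^2)^\alpha P_n^{(\alpha,\alpha)}(x)\,1_{[-1,1]}(x).$$

This function is orthogonal to the polynomials of degree at most $m$. Rodrigues' formula gives

$$\big((1-x^2)^\alpha P_n^{(\alpha,\alpha)}\big)'=-2(n+1)(1-x^2)^{\alpha-1}P_{n+1}^{(\alpha-1,\alpha-1)}.$$

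For each fixed $\alpha\ge0$, Theorem 7.32.2 and formula (4.3.3) of Szegő (1959) give

$$n(1-x^2)^\alpha P_n^{(\alpha,\alpha)}(x)^2\le\frac C{\sqrt{1-x^2}},\qquad n\int_{-1}^1(1-x^2)^\alpha P_n^{(\alpha,\alpha)}(x)^2dx\ge c.$$

It follows that $h_0\in C^{\alpha-1}(\mathbb R)$ and $\|h_0^{(j)}\|_\infty\le Cm^j$ for $j\le\alpha-1$. Interpolation gives the Hölder bound. The same two estimates show that half of the last integral comes from a fixed compact subinterval of $(-1,1)$, so $\int h_0^2\ge c$. Take $h$ to be a small constant multiple of $\prod_lh_0(2x_l)$. □

## B Proof of Theorem 2.1

Splitting a smooth component off a density and integrating by parts in it is a known technique for limit theorems in total variation; see Bally and Caramellino (2016). The averaging of scores in Step 4 goes back to Stam (1959). What is needed here is an estimate with the right dependence on $M$ when there are only $O(M)$ smooth observations, so that they leave gaps.

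Constants in this appendix depend only on $k$ and $a$. Test functions $F$ on $\mathbb R^M$ are bounded and have bounded continuous gradients. They are dense in $L^2$ of any probability measure.

**Step 1: cells and labels.** Use the angles $x_l=\cos\theta_l$, and write $\Phi(\theta)=\varphi(\cos\theta_1,\ldots,\cos\theta_k)$. Let $K$, $\gamma$ and $\Omega$ be as in Appendix A. Divide $\Omega$ into $H^k$ equal cubic cells, where $H=KH_0m$ and $H_0=H_0(k)$ is an integer so large that the cell side $\ell$ satisfies

$$18\,e\,kKm\ell\le1/(128k).\tag{4}$$

On each cell use the bump density $\prod_l(2/\ell)\sin^2(\pi s_l/\ell)$, where $s\in[0,\ell]^k$ are local coordinates. It vanishes on the boundary of the cell, and its logarithmic partial derivatives have second moment at most $Cm^2$.

The density of the angles of $X_i$ is at least $\varrho=a(2\gamma/\pi)^k$ on $\Omega$, and the average of the bump densities is at most one. We may thus generate each observation by first drawing a label. The label equals each given cell with probability $\varrho H^{-k}$, and the angles then have the bump density of that cell. With the remaining probability the label is empty and the observation is drawn from the residual distribution.

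Consider a block of $n=\lceil\Lambda H^k/\varrho\rceil\le CM\tau^{-k}$ observations, where $\Lambda=\Lambda(k)$ is a large constant. A cell is *occupied* if it is the label of an observation in the block. The first such observation is its *representative*. The block is *good* if at least half of the cells are occupied.

For each cell $\mathfrak c$ and each integer $1\le d\le H_0m$, fix a cube $Q_d(\mathfrak c)\subset\Omega$ of $(Kd)^k$ cells that contains $\mathfrak c$. In a good block, let $d(\mathfrak c)$ be the least $d$ for which at least half of the cells of $Q_d(\mathfrak c)$ are occupied. It exists because the largest cube is $\Omega$.

Any $r$ given cells are all unoccupied with probability at most $e^{-\Lambda r}$. A union bound gives

$$\mathbb P\{\text{fewer than half of the cells of }Q_d(\mathfrak c)\text{ are occupied}\}\le(2e^{-\Lambda/2})^{(Kd)^k}.$$

We can therefore fix $\Lambda$ so that

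$$\mathbb P(\text{good})\ge\tfrac34,\qquad\mathbb E\big\{(32k)^{4d(\mathfrak c)};\ \text{good}\big\}\le C\quad\text{for every }\mathfrak c.\tag{5}$$

**Step 2: a sampling inequality.** Fix $\theta^*\in[\tau,\pi-\tau]^k$ and a coordinate $l$, and take $\zeta$ from Lemma A.2. Define

$$W(s)=\prod_{i=1}^k(1+m^2s_i^2)^{-1},\qquad w(\theta)=W(\theta-\theta^*),\qquad v(\theta)=w(\theta)^2\zeta(\theta)\,\partial_l\Phi(\theta).$$

Then $v(\theta^*)=\partial_l\Phi(\theta^*)$, $|\partial_lw|\le mw$ and $W(s)W(s')\le2^kW(s+s')$. The sum of $w$ over any set of points containing at most one chosen point per cell is at most $C$. In a good block put

$$A=\sum_{\mathfrak c}(32k)^{d(\mathfrak c)}w(\mathfrak c),$$

where $w(\mathfrak c)$ is the value at the center of $\mathfrak c$. We have $A\ge c$. By (5) and Minkowski's inequality, $\mathbb E\{A^4;\text{good}\}\le C$.

Condition on the labels of a good block. Let $\Theta_j$ be the angles of its representatives, and put $\Gamma=\sum_jv(\Theta_j)v(\Theta_j)^{\mathsf T}$. We claim that, wherever the representatives lie in their closed cells,

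$$|z^{\mathsf T}v(y)|+m^{-1}|z^{\mathsf T}\partial_lv(y)|\le\frac{CA}{w(y)}\,(z^{\mathsf T}\Gamma z)^{1/2},\qquad z\in\mathbb R^M,\ y\in\Omega.\tag{6}$$

To prove this, put

$$\kappa(s)=\Big(\frac{\sin(ms/2)}{m\sin(s/2)}\Big)^6,\qquad\omega(\theta)=\prod_{i=1}^k\big[\kappa(\theta_i-y_i)+\kappa(\theta_i+y_i)\big].$$

The trigonometric polynomial $\omega$ is even in each variable and has degree at most $3m$. Moreover $\omega(y)\ge1$, and $0\le\omega(\theta)\le CW(\theta-y)^3$ on $[0,\pi]^k$. Let $p=\zeta\omega\,z^{\mathsf T}\partial_l\Phi$, which has degree at most $18m$. Near $y$ we have $z^{\mathsf T}v=w^2p/\omega$. By Bernstein's inequality, the left side of (6) is thus at most $Cw(y)^2\|p\|_\infty$.

By Lemma A.2, $|p|\ge\|p\|_\infty/2$ at a point of some cell $\mathfrak c$. Let $d=d(\mathfrak c)$. The Taylor polynomial of $p$ of total degree $d-1$ at that point differs from $p$ on $Q_d(\mathfrak c)$ by at most

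$$\frac{(18m\cdot kKd\ell)^d}{d!}\|p\|_\infty\le(128k)^{-d}\|p\|_\infty,$$

where we used (4). Applying Lemma A.1 to this Taylor polynomial, we find a representative $\Theta_j\in Q_d(\mathfrak c)$ with

$$\|p\|_\infty\le3(16k)^d|p(\Theta_j)|.$$

The product inequality for $W$ gives $w(y)^3\omega(\Theta_j)\le Cw(\Theta_j)^3$ and $w(\Theta_j)\le Cd^{2k}w(\mathfrak c)$. Consequently

$$w(y)^3\|p\|_\infty\le C(16k)^dd^{2k}w(\mathfrak c)\,|z^{\mathsf T}v(\Theta_j)|\le CA\,(z^{\mathsf T}\Gamma z)^{1/2}.$$

This proves (6).

**Step 3: compensating one displacement.** By (6), $\Gamma$ is invertible on the linear span of $v(\Omega)$, for all positions of the representatives. On this span write $|x|_*=(x^{\mathsf T}\Gamma^{-1}x)^{1/2}$. With $v^*=v(\theta^*)$,

$$|v^*|_*\le CA,\qquad|v(\Theta_j)|_*\le1,\qquad|\partial_lv(\Theta_j)|_*\le CmA/w(\Theta_j).$$

Define smooth functions of the representatives by

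$$r_j=v(\Theta_j)^{\mathsf T}\Gamma^{-1}v^*,\qquad u_j=w(\Theta_j)^2\zeta(\Theta_j)\,r_j.$$

They satisfy the exact identity

$$\sum_ju_j\,\partial_l\Phi(\Theta_j)=v^*.\tag{7}$$

Let $D_j$ denote differentiation in the $l$th coordinate of $\Theta_j$, and abbreviate $v_j=v(\Theta_j)$ and $v_j'=\partial_lv(\Theta_j)$. Then

$$D_jr_j=v_j'^{\mathsf T}\Gamma^{-1}v^*-v_j^{\mathsf T}\Gamma^{-1}(v_j'v_j^{\mathsf T}+v_jv_j'^{\mathsf T})\Gamma^{-1}v^*.$$

Hence $|r_j|\le|v^*|_*$ and $|D_jr_j|\le3|v_j'|_*|v^*|_*$. It follows that

$$|u_j|\le CAw(\Theta_j),\qquad|D_ju_j|\le CmA^2w(\Theta_j).$$

Let $\sigma_j$ be the $l$th logarithmic derivative of the bump density at $\Theta_j$, and put $\xi=-\sum_j(D_ju_j+u_j\sigma_j)$. Let $T_0=\sum_j\Phi(\Theta_j)$. By (7), $v^*\cdot\nabla F(T_0)=\sum_ju_jD_j[F(T_0)]$. Integration by parts produces no boundary terms. Conditionally on the labels we therefore have

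$$\mathbb E\{v^*\cdot\nabla F(T_0)\}=\mathbb E\{F(T_0)\xi\},\qquad\mathbb E\xi=0,\qquad\mathbb E\xi^2\le Cm^2A^4.\tag{8}$$

The second statement is the first with $F=1$, and the third follows from Minkowski's inequality.

**Step 4: averaging over blocks.** If $N<2n$, then (1) follows from $I(g)\le N\|g\|_f^2$. Otherwise put $N_1=\lfloor N/2\rfloor$, and form $L=\lfloor(N-N_1)/n\rfloor\ge1$ disjoint blocks from the observations with index above $N_1$. Let $T=\sum_{i>N_1}\varphi(X_i)$, and let $\mathcal G$ be the event that at least half of the blocks are good. This event does not depend on $\theta^*$ or $l$. By (5) and Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le C/L$.

On $\mathcal G$, let $\bar\xi$ be the average of the variables $\xi$ over the good blocks, and put $\bar\xi=0$ elsewhere. Given all labels, these variables are independent and centered. Applying (8) to translates of $F$ gives

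$$\mathbb E\{1_{\mathcal G}\,v^*\cdot\nabla F(T)\}=\mathbb E\{F(T)\bar\xi\},\qquad\mathbb E\bar\xi^2\le Cm^2/L.$$

Let $\mathcal V$ be the space of all vectors $x\in\mathbb R^M$ for which the functional $F\mapsto\mathbb E\{1_{\mathcal G}\,x\cdot\nabla F(T)\}$ is bounded in $L^2$ of the law of $T$. The functional depends linearly on $x$, so its squared norm $\mathcal J(x)$ is a nonnegative quadratic form on $\mathcal V$. We have proved that

$$\partial_l\Phi(\theta^*)\in\mathcal V,\qquad\mathcal J\big(\partial_l\Phi(\theta^*)\big)\le Cm^2/L\tag{9}$$

for every $l$ and every $\theta^*\in[\tau,\pi-\tau]^k$.

**Step 5: displacing the first half.** Put $b=\cos\tau$ and $B=[-b,b]^k$. Expand $gf=\sum_nc_ne_n$ on $B$. By the orthogonality assumption, only indices with $\lambda_n\ge m^2$ occur. Define

$$Y_l=1_B\,\frac{b^2-x_l^2}{f}\sum_n\frac{c_n}{\lambda_n}\,\partial_le_n.$$

Using (3), first for partial sums and then in the limit, we obtain for every $\psi\in C^1$

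$$\int g\psi f=\int(Y\cdot\nabla\psi)f,\qquad\sum_l\int\frac{Y_l^2}{1-x_l^2}\,f\le\frac1a\sum_n\frac{c_n^2}{\lambda_n}\le\frac{\|g\|_f^2}{a^2m^2}.\tag{10}$$

Let $V(x)=\sum_lY_l(x)\partial_l\varphi(x)$. By (10), $\mathbb EV(X_1)=\int g\varphi f=0$. Since $\partial_l\varphi(x)=-(1-x_l^2)^{-1/2}\partial_l\Phi(\theta)$, formulas (9) and (10) show that $V$ takes values in $\mathcal V$ and that $\mathbb E\mathcal J(V(X_1))\le C\|g\|_f^2/L$. The vectors $V(X_i)$ are independent and centered. Thus $Z=\sum_{i\le N_1}V(X_i)$ satisfies

$$\mathbb E\mathcal J(Z)\le CN_1\|g\|_f^2/L.$$

Let $G_1=\sum_{i\le N_1}g(X_i)$ and suppose that $\mathbb EF(S)^2\le1$. Apply (10) in each of the first $N_1$ observations, and then condition on these observations. This gives

$$\big|\mathbb E\{1_{\mathcal G}F(S)G_1\}\big|=\big|\mathbb E\{1_{\mathcal G}\,Z\cdot\nabla F(S)\}\big|\le\big(\mathbb E\mathcal J(Z)\big)^{1/2}.$$

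Since $G_1$ is independent of $\mathcal G$, we also have $|\mathbb E\{1_{\mathcal G^c}F(S)G_1\}|\le(CN_1/L)^{1/2}\|g\|_f$. By symmetry, $\mathbb E\{F(S)G_g\}=(N/N_1)\mathbb E\{F(S)G_1\}$. Taking the supremum over $F$ yields

$$I(g)\le C(N/L)\|g\|_f^2\le Cn\|g\|_f^2\le C\tau^{-k}M\|g\|_f^2.\qquad\square$$

## C Proof of Theorem 2.2

*The upper bound in (a).* The functions $\log f$, $f\in\mathcal F$, have uniformly bounded Hölder norms. By Jackson's theorem and normalization, there is a density $\tilde f$ with $\log\tilde f\in\mathcal P_m$ and $\|\log f-\log\tilde f\|_\infty\le Cm^{-\beta}$. The Kullback–Leibler divergence between $f$ and $\tilde f$ is then at most $Cm^{-2\beta}$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_f^N,\mathbb P_{\tilde f}^N)\le C\sqrt Nm^{-\beta}$.

Let $\mathsf K$ be the conditional law of a uniform sample given $S$. The likelihood under $\tilde f$ is a function of $S$, so $\mathsf K\mathbb P_{\tilde f}^S=\mathbb P_{\tilde f}^N$. Hence $\mathrm{TV}(\mathsf K\mathbb P_f^S,\mathbb P_f^N)\le2C\sqrt Nm^{-\beta}$.

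*The lower bound in (a).* Take $h$ from Lemma A.3. For a small constant $c_0\le1/2$, the densities

$$f_t=2^{-k}(1+th),\qquad0\le t\le c_0m^{-\beta},$$

belong to $\mathcal F$. We index their laws by $t$. The score $g_t=h/(1+th)$ is orthogonal to $\mathcal P_m$ in $L^2(f_t)$, and Theorem 2.1 applies with $\tau=1$ because $\cos1>1/2$. For every Borel set $E$,

$$\Big|\frac d{dt}\mathbb P_t(S\in E)\Big|=\big|\mathbb E_t\{1_E(S)G_{g_t}\}\big|\le C\sqrt M.$$

Therefore

$$\mathrm{TV}(\mathbb P_t^S,\mathbb P_0^S)\le Ct\sqrt M.\tag{11}$$

Choose $t=\min\{c_0m^{-\beta},N^{-1/2}\}$, and consider the likelihood ratios $\Lambda_j=\prod_{i\le j}(1+th(X_i))$ under $f_0$. With $\sigma^2=\int h^2f_0\ge c$, we have $\mathbb E_0(\Lambda_N-1)^2\ge Nt^2\sigma^2$. Also $\mathbb E_0\Lambda_j^4\le(1+11t^2)^N\le e^{11}$, so Burkholder's inequality gives $\mathbb E_0(\Lambda_N-1)^4\le C(Nt^2)^2$. By Hölder's inequality,

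$$2\,\mathrm{TV}(\mathbb P_t^N,\mathbb P_0^N)=\mathbb E_0|\Lambda_N-1|\ge\frac{\{\mathbb E_0(\Lambda_N-1)^2\}^{3/2}}{\{\mathbb E_0(\Lambda_N-1)^4\}^{1/2}}\ge ct\sqrt N.$$

Markov kernels contract total variation. Hence

$$2\delta_N(m)\ge\mathrm{TV}(\mathbb P_t^N,\mathbb P_0^N)-\mathrm{TV}(\mathbb P_t^S,\mathbb P_0^S)\ge t\,(c\sqrt N-C\sqrt M).$$

This proves the lower bound when $M/N$ is below a small constant.

*Part (b).* Fix an integer $r$ and put $t_j=jr/\sqrt N$ for $1\le j\le r$. For large $N$ all $f_{t_j}$ belong to $\mathcal F$. Under $f_{t_j}$ the sum $\sum_ih(X_i)$ has mean $jr\sigma^2\sqrt N$ and variance at most $N$. So there are disjoint events $E_j$ with $\mathbb P_{t_j}^N(E_j)\ge1-C/r^2$. For any kernel $\mathsf K$, one of these events has probability at most $1/r$ under $\mathsf K\mathbb P_0^S$. By (11),

$$\delta_N(m)\ge1-C/r^2-1/r-Cr^2\sqrt{M/N}.$$

Let $N\to\infty$ and then $r\to\infty$.

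*Part (c).* This is the usual reconstruction of atoms from moment matrices. Put $s=\lceil N^{1/k}\rceil-1$. Evaluation at the observations maps $\mathcal P_s$ onto $\mathbb R^N$ almost surely. Indeed, for $j<N$ some nonzero member of $\mathcal P_s$ vanishes at $X_1,\ldots,X_j$, and it almost surely does not vanish at $X_{j+1}$.

Since $m\ge2s+1$, the statistic $S$ determines the bilinear forms $\sum_ip(X_i)q(X_i)$ and $\sum_iX_{il}\,p(X_i)q(X_i)$ on $\mathcal P_s$. The quotient of $\mathcal P_s$ by the null space of the first form is the space of functions on the sample. On it, the other forms determine multiplication by each coordinate. The joint eigenvalues of these operators are the observations, and listing them in random order reproduces the law of the sample.

Finally, let $\beta>k/2$. If $M/N^{k/(2\beta)}$ stays bounded along a subsequence, then $M=o(N)$ along it, and the lower bound in (a) excludes sufficiency. The upper bound gives the converse. For $\beta\le k/2$, the condition $M\le cN$ implies that $\sqrt Nm^{-\beta}$ is bounded below, so the last assertion follows from (a) and (c). □

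## D Proof of Theorem 2.3

Choose $a>0$ with $a\le f\le1/a$. For $0<b\le1$ write $B=[-b,b]^k$ and

$$\varepsilon_b(g)^2=\min_{q\in\mathcal P_m}\int_B(g-q)^2f.$$

*Part (a).* Put $\lambda=M^3/N^2\to0$, define $\tau$ by $\tau^k=\lambda^{-1/4}M/N$, and let $b=\cos\tau$. Then $\tau^{-k}M/N\to0$ and $(m\tau^2)^k\le\lambda^{1/2}\to0$. In particular $m(1-b)\to0$.

Let $|g|\le1$ have mean zero, let $q$ attain $\varepsilon_b(g)$, and put $g_0=(g-q)1_B$. This function satisfies the assumptions of Theorem 2.1, so $I(g_0)=o(N)$ uniformly in $g$. Its inner product with $g-\Pi g$ equals $\|g_0\|_f^2$. Hence

$$\|g-\Pi g-g_0\|_f^2=\varepsilon_1(g)^2-\varepsilon_b(g)^2.$$

The functional $\sqrt{I(\cdot)/N}$ is a seminorm bounded by $\|\cdot\|_f$. By (2), it remains to show that the last difference tends to zero uniformly in $g$.

Use $\tilde q(x)=q(bx)$ as a competitor in $\varepsilon_1(g)$. We have $\int_Bq^2f\le1$. A change of variables and the uniform continuity of $\log f$ give $\int\tilde q^2f=\int_Bq^2f+o(1)$. Also $\int g^2f=\int_Bg^2f+o(1)$.

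To compare the cross terms, fix $b'<1$ and put $B'=[-b',b']^k$. By the Schwarz inequality, the contributions to $\int g\tilde qf$ and $\int_Bgqf$ from outside $B'$ are at most $C\sqrt{1-b'}$. By (3), $\sum_l\int_B(b^2-x_l^2)(\partial_lq)^2\le Cm^2$. Since $q(x)-\tilde q(x)=\int_b^1x\cdot\nabla q(sx)\,ds$, for large $N$ we get

$$\|q-\tilde q\|_{L^2(B')}\le\frac{Cm(1-b)}{\sqrt{b^2-b'^2}}\to0.$$

Letting $N\to\infty$ and then $b'\to1$ proves (a).

For the remaining parts let $k=1$. It is known from discrete orthogonal polynomials and the Lanczos method that moments locate atoms very accurately where the atoms are sparse relative to the arcsine law (Rakhmanov, 1996; Kuijlaars, 2000). The next lemma rests on an elementary version of this effect for random samples.

**Lemma D.1.** *There is $c_1=c_1(a)>0$ such that the following holds for $\sqrt N\log N\le m\le N$ and $b=1-c_1(m/N)^2$. As $N\to\infty$, uniformly in $m$ and in $q\in\mathcal P_{m+1}$,*

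$$\mathbb E\operatorname{Var}\Big(\sum_iq(X_i)\,\Big|\,S\Big)\le(1+o(1))\,N\int_{-b}^bq^2f.$$

*Proof.* Put

$$t=\Big(\frac{am}{1200N}\Big)^2,\qquad n_0=\frac{6Nt}a=\frac{m\sqrt t}{200},\qquad J=[1-t,1].$$

Then $n_0\ge c(\log N)^2$. Let $b=1-c_2t$, where $c_2\le1/2$ is a small absolute constant. Call a sample *regular* if it has the following three properties and their mirror images at the endpoint $-1$.

1. At most $n_0$ observations lie in $J$.
2. For each $X_i\in J$, $\prod_{j\ne i,\,X_j\in J}(|X_i-X_j|/t)\ge e^{-4n_0}$.
3. No observation is within $te^{-4n_0}$ of $b$.

Property 1 fails with probability at most $2^{-n_0}$ by Chernoff's bound. Given $X_i\in J$, the product in property 2 raised to the power $-1/2$ has expectation at most $(1+4t/a)^N\le e^{n_0}$. So property 2 fails with probability at most $Ne^{-n_0}$. Property 3 fails with probability at most $2Nte^{-4n_0}/a$. A sample is thus regular except with probability $CN2^{-n_0}$. Property 2 also implies that the observations in $J$ are at least $te^{-4n_0}$ apart.

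Let $X$ and $X'$ be regular samples with the same value of $S$. Write $T_j$ for the Chebyshev polynomials, put $r=\lfloor t^{-1/2}\rfloor$, and define

$$p(x)=T_{\lfloor m/4\rfloor}\Big(\frac{2x+t}{2-t}\Big)\prod_{X_j'\in J}\frac{T_r(x)-T_r(X_j')}2.$$

Its degree is at most $m/4+n_0/\sqrt t\le m/2$. It vanishes at the points of $X'$ in $J$ and is bounded by one on $[-1,1-t]$. Since $p^2\in\mathcal P_m$,

$$\sum_ip(X_i)^2=\sum_ip(X_i')^2\le N.\tag{12}$$

For $x\ge1-t/2$ and large $N$, the first factor of $p$ is at least

$$\tfrac12(1+\sqrt t)^{\lfloor m/4\rfloor}\ge e^{m\sqrt t/10}=e^{20n_0}.$$

If $x=\cos\theta\in J$, then $r\theta\le\pi/2$, so $T_r'(x)=r\sin(r\theta)/\sin\theta\ge2r^2/\pi\ge1/(7t)$. For each $X_i>b$, (12) therefore implies

$$\prod_{X_j'\in J}\frac{|X_i-X_j'|}{14t}\le\sqrt Ne^{-20n_0}\le e^{-19n_0}.$$

In particular the product is not empty. Let $X_{j_0}'$ be the point of $X'$ in $J$ nearest to $X_i$. For the other points, $|X_i-X_j'|\ge|X_{j_0}'-X_j'|/2$. Properties 1 and 2 give

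$$|X_i-X_{j_0}'|\le t\,28^{n_0}e^{4n_0}e^{-19n_0}\le te^{-11n_0}.$$

By property 3, $X_{j_0}'>b$. By separation, different $X_i$ have different partners. Interchanging the samples shows that their points in $(b,1]$ are matched bijectively within distance $e^{-11n_0}$. The same holds in $[-1,-b)$.

Normalize $q$ by $\int_{-b}^bq^2f=1$. The inequalities of Nikolskii and Chebyshev give, on $[-1,1]$,

$$\|q\|_\infty\le Cm\,T_{m+1}(1/b)\le Cm\,e^{n_0/10},$$

provided $c_2$ is small enough. Markov's inequality gives $\|q'\|_\infty\le(m+1)^2\|q\|_\infty$.

Put $U(X)=\sum_iq(X_i)1\{|X_i|>b\}$, and let $X'$ be a conditionally independent copy of $X$ given $S$. Both samples have law $\mathbb P_f^N$. Separating the event that both are regular from its complement, we obtain

$$\mathbb E\operatorname{Var}(U\mid S)=\tfrac12\mathbb E\{U(X)-U(X')\}^2\le CN^62^{-n_0}\|q\|_\infty^2=o(1).$$

The remaining sum $\sum_iq(X_i)1\{|X_i|\le b\}$ has variance at most $N$. The triangle inequality in $L^2$ completes the proof. □

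*Parts (b) and (c).* Let $g$ be a polynomial of degree $m+1$ with mean zero, and put $q(x)=b^{m+1}(g-\Pi g)(x/b)$. The polynomials $q$ and $g$ have the same leading coefficient, so $G_g-\sum_iq(X_i)$ is a function of $S$. Moreover,

$$\int_{-b}^bq^2f\le b^{2m+3}\rho_b\,\varepsilon_1(g)^2,\qquad\rho_b=\max_{|x|\le1}\frac{f(bx)}{f(x)}\le a^{-2}.$$

Lemma D.1 gives

$$\mathbb E\operatorname{Var}(G_g\mid S)\le(1+o(1))\,\rho_b\exp(-2c_1m^3/N^2)\,N\varepsilon_1(g)^2.\tag{13}$$

Since $N\varepsilon_1(g)^2\le\operatorname{Var}(G_g)$, taking $g$ to be the centered Legendre polynomial proves (c). Bounded values of $N$ are absorbed into $C$.

For (b), suppose that $m^3/N^2\ge\lambda_0>0$ along a subsequence. Passing to a further subsequence, either $m^3/N^2\to\infty$, or $m^3/N^2$ is bounded and then $b\to1$ and $\rho_b\to1$. In both cases the factor multiplying $N\varepsilon_1(g)^2$ in (13) is eventually at most $1-c$ for some $c>0$.

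Take $g=\frac12(T_{m+1}-\int T_{m+1}f)$, so that $|g|\le1$. Its leading coefficient is $2^{m-1}$. The least squared $L^2(dx)$ norm of a monic polynomial of degree $n$ is that of the monic Legendre polynomial,

$$\frac2{2n+1}\,4^n\binom{2n}n^{-2}\ge c\,4^{-n}.$$

Hence $\varepsilon_1(g)^2$ is bounded away from zero. Finally,

$$\Delta_N(m)\ge\frac{I(g)}N-\|\Pi g\|_f^2=\varepsilon_1(g)^2-\frac1N\,\mathbb E\operatorname{Var}(G_g\mid S)\ge c\,\varepsilon_1(g)^2$$

along the subsequence, so $\Delta_N(m)$ does not tend to zero. □
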